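# FDR Control for Overlapping Groups in Long-Only Index Tracking: Asymptotic Oracle Power under Stable Identifiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selecting the stocks behind an index with a false discovery rate (FDR) guarantee is difficult, because there are more stocks than trading days and the stocks form overlapping groups with correlated returns. We study the long-only linear model with Gaussian noise of known variance and groups of bounded size and overlap. For any selector run on slightly perturbed data, we construct an upper confidence bound on its number of false groups. The bound holds in finite samples for every return matrix and every long-only portfolio, sparse or not. It is sharp up to an arbitrarily small multiple of the number of stocks, asymptotically and at any fixed noise level, under two conditions: the weights are independent, bounded and sparse before normalization, and noiseless returns stably identify the group weights of sparse portfolios. For i.i.d. weights and all but countably many noise levels, finite-sample FDR control then costs no asymptotic power relative to an oracle that controls the false discovery proportion only under the prior. When single stocks are among the groups and a vanishing model error must be tolerated, stable identifiability is also necessary. The construction is not a practical algorithm.

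## I. Introduction

A sparse tracking portfolio follows an index with few of its stocks. Machkour, Palomar and Muma [1] proposed to choose these stocks by making as many discoveries as possible subject to FDR control [2]. They identified the main obstacle: the number of stocks $p$ exceeds the number of days $n$, and highly correlated stocks form overlapping groups. This raises a basic question. How much power must be given up for a guarantee that holds whatever the dependence is?

Existing methods leave this question open, because they

1. need $n\ge p$ [3] or a known distribution of the predictors [4], [5], with optimal power studied for isotropic Gaussian predictors [6],
2. control errors only under a prior [7], or only asymptotically at sublinear sparsity [8],
3. compare null predictors with artificial dummies [1], [9], a comparison that can fail under dependence [10], or
4. allow general designs or overlapping sets but are not known to reach the power of an oracle [11], [12].

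We show that noiseless identifiability is the only requirement on the design. For Gaussian noise of known variance and bounded groups, we

1. bound the number of false groups of an arbitrary base selector, in finite samples, for every design and every long-only portfolio (Theorem 1),
2. prove that the bound is asymptotically sharp for independent, bounded, sparse weights on every stably identifiable design (Theorem 2), which gives oracle power for i.i.d. weights at all but countably many noise levels (Corollary 1),
3. prove that stable identifiability is necessary if single stocks are among the groups and a vanishing model error is allowed (Theorem 3), and
4. verify the condition for Gaussian returns with any covariance whose eigenvalues are bounded below, when a small enough fixed fraction of the groups is active (Proposition 1).

The closest earlier works are [6], which asks whether finite-sample validity and Bayes-optimal power are compatible, and [7], which formulates Bayes-optimal selection among overlapping groups. The power results here need no distribution for the predictors and no formula for the oracle's power.

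The idea is that noise hides which discoveries are false, but not how many. Their number is essentially a function of the noiseless index returns. We approximate this function by a polynomial, and polynomials of a Gaussian mean can be estimated without bias.

Splitting Gaussian data by added noise is from [13], [14], and estimation through polynomial approximation is from [15], [16]. Polynomial approximations of iterative algorithms are known for random matrices, by state evolution [17], [18]. The main new tool is Lemma 2, which gives such an approximation of bounded degree for every matrix of bounded norm. Its proof iterates a Poincaré inequality in the manner of [19].

*Organization:* Section II states the model. Section III presents the method and proves the main results. Section IV treats correlated Gaussian returns, and Section V concludes.

## II. Overlapping Groups and Stable Identifiability

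Let $X\in\mathbb R^{n\times p}$ be a fixed matrix of stock returns. Portfolio weights are multiplied by $p$, so they lie in
$$\mathcal S=\{\beta\in[0,\infty)^p:\ \mathbf 1^\top\beta=p\}.$$
With $Q=(I+XX^\top)^{-1/2}$, the index returns follow
$$y\sim\mathcal N(\mu,\sigma^2I),\qquad \|Q(\mu-X\beta)\|\le\zeta\sqrt p,\qquad \beta\in\mathcal S, \tag{1}$$
where $\sigma>0$ is known. The tolerance $\zeta=0$ gives the linear model of [1]. A positive tolerance allows, in particular, any model error of norm at most $\zeta\sqrt p$. We write $\|\cdot\|$ for the Euclidean norm of vectors and derivative tensors and for the operator norm of linear maps.

Let $\mathcal G$ be a family of nonempty groups of stocks, such as the nearest neighbor groups of [1]. Each group has at most $d$ stocks, and each stock is in at most $d$ groups. Thus $|\mathcal G|\le dp$, and the incidence matrix $L\in\{0,1\}^{\mathcal G\times p}$ has norm at most $d$ on every $\ell_q$. A group $g$ is *active* if $(L\beta)_g>0$ and *null* otherwise. For a selection $R\subseteq\mathcal G$, put
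$$V=\#\{g\in R:(L\beta)_g=0\},\qquad V_\varepsilon=\#\{g\in R:(L\beta)_g<\varepsilon\}.$$
The false discovery proportion is $\mathrm{FDP}=V/\max(1,|R|)$, and $\mathrm{FDR}=\mathbb E[\mathrm{FDP}]$.

Market factors make $\|X\|$ large. We therefore shrink the large singular values, as in [20], and append the budget constraint:
$$A=\frac1{\sqrt2}\begin{pmatrix}QX\\ \mathbf 1^\top/\sqrt p\end{pmatrix},\qquad \nu(\mu)=\frac1{\sqrt2}\begin{pmatrix}Q\mu\\ \sqrt p\end{pmatrix}.$$
Then $\|A\|\le1$, and (1) implies $\|\nu(\mu)-A\beta\|\le\zeta\sqrt p$.

Fix $B\ge1$ and an integer $s$. Define
$$\Gamma(\tau,\eta)=\max\ \#\{g:\ |(L(b-b'))_g|\ge\tau\},$$
where the maximum is over all $b\in[0,B]^p$ with at most $s$ active groups and all $b'\in[0,\infty)^p$ with $\|A(b-b')\|\le\eta\sqrt p$.

In asymptotic statements, $p\to\infty$, $n=O(p)$ and $\zeta\to0$. The numbers $B,d,\sigma$ are fixed, while $X,\mathcal G,s$ depend on $p$. The case of interest is $s$ proportional to $p$.

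**Definition 1.** The designs are *stably identifiable* if, for every $\tau>0$,
$$\lim_{\eta\downarrow0}\ \limsup_{p\to\infty}\ \Gamma(\tau,\eta)/p=0.$$

By scaling, this condition does not depend on $B$. It involves neither the noise nor a prior, and it concerns only group weights. For single stocks it is a stable form of the neighborliness condition of [21].

The power results, but not the validity results, use the following model.

**Assumption W.** We have $\mu=X\beta$ and $\beta=p\beta^\circ/\mathbf 1^\top\beta^\circ$ (with $\beta=\mathbf 1$ if $\beta^\circ=0$). The entries of $\beta^\circ$ are independent, lie in $[0,B]$, and satisfy $\mathbb E\,\mathbf 1^\top\beta^\circ=p$. Either they have a common law, which may be unknown, or their laws are known. With probability tending to one, at most $s$ groups are active.

Under this assumption $\mathbf 1^\top\beta^\circ=p+O_P(\sqrt p)$, and hence $\|\beta-\beta^\circ\|=O_P(1)$.

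## III. Proposed: Certified Group Selection

We first bound polynomials of $\mu$ and define a polynomial decoder for the weights. We then state the algorithm and prove FDR control, sharpness and the converse.

### A. Confidence Bounds for Polynomials

For a polynomial $F$ on $\mathbb R^n$ of degree at most $m\ge1$, let $|F|_x=\sum_{k=1}^m\|\nabla^kF(x)\|$.

**Lemma 1.** *Let $y'\sim\mathcal N(\mu,\varsigma^2I)$ and $\delta'\in(0,1)$. With $\Delta$ the Laplacian, put*
$$\widehat F=e^{-\varsigma^2\Delta/2}F,\qquad \lambda=e\max(1,\varsigma)^m\big(2+\log(m/\delta')\big)^{m/2},$$
$$U=\widehat F(y')+\lambda(1+\lambda)^m|\widehat F|_{y'}.$$
*For every $\mu$, with probability at least $1-\delta'$,*
$$F(\mu)\le U\le F(\mu)+2(1+\lambda)^{2m+1}|F|_\mu .$$

*Proof.* We have $\mathbb E\nabla^k\widehat F(y')=\nabla^kF(\mu)$ for all $k$. The Hermite expansion therefore gives
$$\mathbb E\|\nabla^k\widehat F(y')-\nabla^kF(\mu)\|^2=\sum_{l\ge1}\frac{\varsigma^{2l}}{l!}\|\nabla^{k+l}F(\mu)\|^2 .$$
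For $q\ge2$, the $L^q$ norm of a Gaussian polynomial of degree at most $m$ is at most $q^{m/2}$ times its $L^2$ norm [22]. By Minkowski's inequality this also holds for vector-valued polynomials. Apply Markov's inequality with $q=2+\log(m/\delta')$. With probability at least $1-\delta'$,
$$\|\nabla^k\widehat F(y')-\nabla^kF(\mu)\|\le\lambda D_{k+1}\quad(0\le k\le m),$$
where $D_k=\sum_{l\ge k}\|\nabla^lF(\mu)\|$.

On this event, $D_k\le\|\nabla^k\widehat F(y')\|+(1+\lambda)D_{k+1}$. Downward induction gives $|F|_\mu\le(1+\lambda)^m|\widehat F|_{y'}$. The same event gives $|\widehat F(y')-F(\mu)|\le\lambda|F|_\mu$ and $|\widehat F|_{y'}\le(1+m\lambda)|F|_\mu$. These three inequalities imply both claims. ∎

### B. The Polynomial Decoder

Fix a number of iterations $T$ and put $t=T^{-2}$. Let $\operatorname{clip}$ be the projection onto $[0,B]$. Let $\varphi$ be its convolution with the probability density proportional to $(\sin(\Omega u/4)/u)^4$, with $\Omega$ so large that $\sup|\varphi-\operatorname{clip}|\le t$. Then $\varphi$ is 1-Lipschitz with values in $[0,B]$. Its spectrum lies in $[-\Omega,\Omega]$, so Bernstein's inequality gives $\sup|\varphi^{(k)}|\le B\Omega^k$.

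Put $M=I-A^\top A$, so that $\|M\|\le1$. For an input $x\in\mathbb R^p$, the smoothed projected gradient iteration is
$$b^0=0,\qquad u^l=Mb^{l-1}+x,\qquad b^l=\varphi(u^l),\qquad l=1,\dots,T. \tag{2}$$

Let $\Pi$ be a product law on $[0,B]^p$. Write $\mathbb E_\Pi$ for the expectation when
$$x=A^\top A\tilde\beta,\qquad \tilde\beta\sim\Pi*\mathcal N(0,t^2I). \tag{3}$$
Given degrees $m_1,\dots,m_T$, let $\varphi_{l,j}$ be the Taylor polynomial of degree $m_l$ at zero of $u\mapsto\varphi(\mathbb E_\Pi u^l_j+u)$. The polynomial version of (2) is
$$\tilde b^0=0,\qquad \tilde u^l=M\tilde b^{l-1}+x-c^l,\qquad \tilde b^l_j=\varphi_{l,j}(\tilde u^l_j), \tag{4}$$
where $c^l=\mathbb E_\Pi[M\tilde b^{l-1}+x]$ is a constant vector.

Draw $Z\sim\mathcal N(0,I_p)$ independently of the data. The *decoder* $P_\Pi(\mu)$ is $\tilde b^T$ evaluated at $x=A^\top(\nu(\mu)+tAZ)$. It is a polynomial in $\mu$ of degree at most $m_1\cdots m_T$.

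To avoid knowing the law of the weights, we use a finite library $\mathcal L$ of laws $\Pi$. By [23, Theorem 3.1], there is a set of $\exp(O(\log^2p))$ laws $\pi'$ on $[0,B]$ with the following property: for every law $\pi$ on $[0,B]$, some $\pi'*\mathcal N(0,t^2)$ is within $p^{-2}$ of $\pi*\mathcal N(0,t^2)$ in total variation. The library consists of the products $\pi'^{\otimes p}$, together with the law of $\beta^\circ$ if that is known.

### C. Algorithm and FDR Control

Fix $0<\gamma\le\tau<1$, and put $\eta=(4+2d^{3/2}B)\gamma+\zeta$. Choose polynomials satisfying the following bounds, with $\gamma_0=\gamma^4/(8d)$:
$$\begin{aligned}
\psi_1(u)&\ge\operatorname{dist}(u,[0,B])^2\ \text{on }\mathbb R,&\psi_1(u)&\le\gamma_0\ \text{on }[0,B],\\
\psi_2(u)&\ge1\{u\ge\gamma\}\ \text{on }\mathbb R,&\psi_2(u)&\le1\{u\ge\gamma/2\}+\gamma_0\ \text{on }[0,dB],\\
\psi_3(u)&\ge1\{u<2\tau\}\ \text{on }\mathbb R,&\psi_3(u)&\le1\{u<3\tau\}+\gamma_0\ \text{on }[0,dB].
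\end{aligned}$$
To obtain them, take the squared distance or a continuous function between the two indicators. Approximate it from above on $[-3dB,3dB]$ by a polynomial, and add $(u/(2dB))^{2k}$ with $k$ large.

For $P\in\mathbb R^p$ and a selection $R$, define
$$F_1=\|AP-\nu(\mu)\|^2+\sum_j\psi_1(P_j),\qquad F_2=\sum_{g\in\mathcal G}\psi_2((LP)_g),\qquad F_3=\sum_{g\in R}\psi_3((LP)_g).$$
These measure the fit of $P$, its sparsity, and the number of selected groups to which it gives little weight. With $P=P_\Pi(\mu)$, all three are polynomials in $\mu$.

**Algorithm 1: Certified group selection.**

1. **Input:** $X$, $y$, $\sigma$, levels $0<\delta<\alpha<1$, a number $a>0$, and any base selector.
2. **Split** the data into $y_1=y+a\sigma z$ and $y_2=y-\sigma z/a$, with an independent $z\sim\mathcal N(0,I_n)$.
3. **Run** the base selector on $(X,y_1)$ to obtain $R$.
4. **For** each $\Pi\in\mathcal L$:
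   - Apply Lemma 1 to $F_1,F_2,F_3$ with $P=P_\Pi$, $y'=y_2$, $\varsigma^2=\sigma^2(1+a^{-2})$ and $\delta'=\delta/(3p|\mathcal L|)$. Call the bounds $U_1,U_2,U_3$.
   - If $U_1\le\gamma^4p$ and $U_2\le s+\gamma^2p$, set $\widehat V_\Pi=U_3+(d\eta/\tau)^2p+\Gamma(\tau,\eta)$. Otherwise set $\widehat V_\Pi=|R|$.
5. **Output** $\widehat V=\min_\Pi\widehat V_\Pi$. Select $R$ if $\widehat V\le(\alpha-\delta)|R|$, and select nothing otherwise.

**Theorem 1 (FDR control).** *For every $X$, every $(\beta,\mu)$ in model (1), every base selector and all parameter values, $\mathbb P(V\le\widehat V)\ge1-\delta$. The final selection of Algorithm 1 has $\mathrm{FDR}\le\alpha$.*

*Proof.* The vectors $y_1$ and $y_2$ are jointly Gaussian and uncorrelated, hence independent. Condition on $y_1$, $R$ and $Z$. By Lemma 1, with probability at least $1-\delta$ we have $F_i\le U_i$ for all $i$ and $\Pi$.

On this event, take a $\Pi$ that passes both tests. Put $P=P_\Pi(\mu)$ and $\bar P=\operatorname{clip}(P)$. The first test gives
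$$\|P-\bar P\|\le\gamma^2\sqrt p,\qquad \|AP-\nu(\mu)\|\le\gamma^2\sqrt p .$$
The number of groups with $(L\bar P)_g\ge2\gamma$ is therefore at most
$$F_2+\|L(P-\bar P)\|^2/\gamma^2\le s+2d^2\gamma^2p .$$

Keep $s$ of these groups, or all of them if there are fewer. Obtain $b$ from $\bar P$ by setting to zero every entry that belongs to a group not kept. Then $b\in[0,B]^p$ has at most $s$ active groups. All but at most $2d^3\gamma^2p$ of the changed entries were smaller than $2\gamma$. Hence
$$\|b-P\|\le(3+2d^{3/2}B)\gamma\sqrt p\le\eta\sqrt p,$$
$$\|A(b-\beta)\|\le\|b-P\|+\|AP-\nu(\mu)\|+\|\nu(\mu)-A\beta\|\le\eta\sqrt p .$$

A null group $g\in R$ satisfies at least one of
$$(LP)_g<2\tau,\qquad |(L(P-b))_g|\ge\tau,\qquad |(L(b-\beta))_g|\ge\tau .$$
These cases contain at most $F_3$, $(d\eta/\tau)^2p$ and $\Gamma(\tau,\eta)$ groups, respectively. Thus $V\le\widehat V_\Pi$. The same inequality is trivial if a test fails.

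On the event considered, the final selection has $\mathrm{FDP}\le\alpha-\delta$. Its FDR is therefore at most $\alpha$. ∎

### D. Accuracy of the Decoder for Every Matrix

Taylor errors are large on rare coordinates, and later polynomial steps could amplify them. The next lemma shows that recentering, with degrees $m_1\gg\dots\gg m_T$, prevents this.

**Lemma 2.** *For every even $q\ge2$ and every $\varepsilon'>0$, there are degrees $m_1,\dots,m_T$, depending only on $B,T,\Omega,q,\varepsilon'$, with the following property. For every $\theta>0$, under (3), with probability at least $1-C/p$,*
$$\|\tilde b^T-b^T\|_q\le\varepsilon'p^{1/q},\qquad \max_l\|\tilde u^l\|_\infty\le p^\theta . \tag{5}$$
*The constant $C$ does not depend on $p$, on the product law $\Pi$, or on the matrix $A$ with $\|A\|\le1$.*

*Proof.* All expectations are under (3).

*Step 1: Concentration.* Each coordinate of $\tilde\beta$ is the image of a standard Gaussian under a map with Lipschitz constant $te^{B^2/(2t^2)}$ [24]. The coordinates are independent, so the Gaussian moment inequality of [25] gives
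$$\|f-\mathbb Ef\|_{L^r}\le C\sqrt r\,\big\|\,\|\nabla f\|\,\big\|_{L^r}\qquad(r\ge2) \tag{6}$$
for smooth integrable functions $f$ of $\tilde\beta$. The map $\tilde\beta\mapsto u^l$ is $l$-Lipschitz. Hence the variables $\bar u^l_j=u^l_j-\mathbb Eu^l_j$ are uniformly sub-Gaussian.

*Step 2: Replacing one step at a time.* For a random vector $b$, let $\mathcal H_l(b)$ be the result of applying the updates
$$b\ \mapsto\ \Big(\varphi_{k,j}\big([M(b-\mathbb Eb)+x-\mathbb Ex]_j\big)\Big)_{j\le p}$$
for $k=l+1,\dots,T$. Then $\mathcal H_T(b^T)=b^T$ and $\mathcal H_0(b^0)=\tilde b^T$. Also $\mathcal H_{l-1}(b^{l-1})=\mathcal H_l(b^l+e^l)$, where $e^l_j=\varphi_{l,j}(\bar u^l_j)-\varphi(u^l_j)$. Therefore
$$\tilde b^T-b^T=\sum_{l=1}^Tf^l,\qquad f^l=\mathcal H_l(b^l+e^l)-\mathcal H_l(b^l). \tag{7}$$

Fix $l$, and suppose that $m_{l+1},\dots,m_T$ have been chosen. Constants implied by $\lesssim$ may depend on these degrees and on the moment order, but not on $m_l$, $p$, $A$ or $\Pi$. Put
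$$\xi=(x-\mathbb Ex,\ b^l,\ 2^{m_l}e^l)\in\mathbb R^{3p}.$$
Each $\xi_i$ has the form $\chi_i(v_i)$, where $v=(x,u^l,u^l)$ is a $2T$-Lipschitz function of $\tilde\beta$.

By Taylor's theorem and $w^k/k!\le2^{-k}e^{2w}$ for $w\ge0$, both $2^{m_l}e^l_j$ and its derivative in $u^l_j$ are at most $B(1+\Omega)e^{2\Omega|\bar u^l_j|}$ in absolute value. So every moment of $\xi_i$ and of $\chi_i'(v_i)$ is $\lesssim1$. For a polynomial $f$ in $\xi$, inequality (6), the chain rule, and the inequalities of Minkowski and Hölder give
$$\|f-\mathbb Ef\|_{L^r}^2\lesssim\Big\|\sum_i\chi_i'(v_i)^2(\partial_if)^2\Big\|_{L^{r/2}}\lesssim\sum_i\|\partial_if\|_{L^{2r}}^2 . \tag{8}$$
Here $\partial_i$ is the formal derivative in $\xi_i$.

*Step 3: A norm for scalar polynomials.* For polynomials in $\xi$ of degree $\lesssim1$, define the Hilbert norm
$$[f]^2=\sum_I(\mathbb E\,\partial_If)^2,$$
where $I$ runs over all finite index sequences, including the empty one. Then
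$$\|f\|_{L^r}\lesssim[f],\qquad \sum_I[\partial_If]^2\lesssim[f]^2,\qquad [fh]\lesssim[f][h]. \tag{9}$$
The first bound follows by iterating (8) until the derivatives are constant. The second holds because a sequence of length $k$ is a concatenation of two sequences in $k+1$ ways. For the third, expand $\partial_I(fh)$ by the Leibniz rule and use $|\mathbb E(\partial_Jf\,\partial_{J'}h)|\lesssim[\partial_Jf][\partial_{J'}h]$. Then square, sum, and apply the second bound.

*Step 4: A norm for vector polynomials.* For a tensor $W$ of order $k\ge1$, write $\partial_W=\sum_{|I|=k}W_I\partial_I$. For a vector $f=(f_j)$ of polynomials, put
$$K(f)=\sup_{k\ge1,\ \|W\|=1}\Big(\sum_j[\partial_Wf_j]^2\Big)^{1/2},\qquad N(f)=K(f)+\max_j[f_j].$$
Let $\odot$ denote the entrywise product, and let $G$ be any deterministic matrix with $\|G\|\le1$. We claim that
$$N(f\odot h)\lesssim N(f)N(h),\qquad N\big(G(f-\mathbb Ef)\big)\lesssim K(f). \tag{10}$$

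For the first claim, (9) bounds $\max_j[f_jh_j]$. The Leibniz rule writes $\partial_W(f_jh_j)$ as a sum of $2^k$ terms. A term in which $f_j$ is differentiated has the form
$$\sum_J\partial_Jh_j\ \partial_{W(\cdot,J)}f_j, \tag{11}$$
where the slices $W(\cdot,J)$ have order at least one and $\sum_J\|W(\cdot,J)\|^2=1$. By (9) and the Cauchy–Schwarz inequality, the squared norm of (11) is
$$\lesssim[h_j]^2\sum_J[\partial_{W(\cdot,J)}f_j]^2 .$$
The sum of this bound over $j$ is at most $N(h)^2K(f)^2$. The remaining term $f_j\partial_Wh_j$ is treated by exchanging $f$ and $h$.

For the second claim, $K(G(f-\mathbb Ef))\le K(f)$ because $[\cdot]$ is a Hilbert norm. Each coordinate of $G(f-\mathbb Ef)$ has the form $h=\langle w,f-\mathbb Ef\rangle$ with $\|w\|\le1$. It satisfies $\mathbb Eh=0$ and, for $k\ge1$,
$$\|\mathbb E\nabla^kh\|=\sup_{\|W\|=1}\langle w,\mathbb E\,\partial_Wf\rangle\le K(f).$$
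Thus $[h]\lesssim K(f)$, which proves (10).

*Step 5: Choice of the degrees.* Each of the three blocks of $\xi$ has $N\lesssim1$. So the two inputs of $\mathcal H_l$ in (7) have $N\lesssim1$, and their difference has $N\lesssim2^{-m_l}$. The map $\mathcal H_l$ consists of boundedly many sums, entrywise products and centered multiplications by $M$, with bounded coefficients. Applying (10) to each operation gives $N(f^l)\lesssim2^{-m_l}$.

By (9), we can now choose $m_l$ so that $\max_j\|f^l_j\|_{L^q}\le\varepsilon'/(2T)$. Do this for $l=T,T-1,\dots,1$.

By (9) and (10) with $G=\mathbf 1^\top/\sqrt p$, the sum $\sum_j(f^l_j)^q$ has variance $O(p)$. Chebyshev's inequality gives $\|f^l\|_q\le\varepsilon'p^{1/q}/T$ with probability $1-O(1/p)$. With (7), this proves the first part of (5).

Finally, apply Steps 3 and 4 to (4), with $\xi=x-\mathbb Ex$ and all degrees fixed. Every moment of $\tilde u^l_j$ is then bounded uniformly in $j$, $p$, $A$ and $\Pi$. Markov's inequality with an exponent of at least $2/\theta$ and a union bound prove the second part. ∎

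### E. Sharpness and Oracle Power

**Theorem 2 (Sharpness).** *Let the designs be stably identifiable, and fix $a$, $\delta$ and $\varepsilon\in(0,1)$. There are parameters $\tau,\gamma,\psi_i,T,\Omega,m_l$, independent of $p$, such that under Assumption W and for every sequence of base selectors,*
$$\mathbb P\big(V\le\widehat V\le V_\varepsilon+\varepsilon p\big)\to1 .$$

*Proof.* All bounds from Lemma 1 hold together with probability at least $1-\delta/p$. By the proof of Theorem 1, this gives the lower bound. We prove the upper bound.

*Step 1: Parameters.* Put $\tau=\varepsilon/4$. By Definition 1, choose $\gamma\le\tau$ so that, for large $p$,
$$\gamma^2p+(d\eta/\tau)^2p+\Gamma(\tau,\eta)\le\varepsilon p. \tag{12}$$
Fix the polynomials $\psi_i$. Then choose $T$ so that $\eta_T=B/\sqrt T+3/T$ satisfies $\eta_T\le\gamma^2/2$ and $\Gamma(\gamma/2,\eta_T)\le\gamma^2p/4$ for large $p$.

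*Step 2: The iteration (2).* At the true mean, the input is $x=A^\top A(\beta+tZ)$. Let $\bar b^T$ be the output of (2) with $\operatorname{clip}$ in place of $\varphi$ and with input $A^\top A\beta^\circ$. This is projected gradient descent with unit step for $\frac12\|A(b-\beta^\circ)\|^2$ on $[0,B]^p$. Its standard rate [26, Theorem 3.1] gives
$$\|A(\bar b^T-\beta^\circ)\|^2\le\|\beta^\circ\|^2/T\le B^2p/T .$$
All maps in the two iterations are 1-Lipschitz. Hence, with probability tending to one,
$$\|b^T-\bar b^T\|\le T\big(\|\beta+tZ-\beta^\circ\|+t\sqrt p\big)\le3\sqrt p/T .$$

It follows that $\|A(b^T-\beta^\circ)\|\le\eta_T\sqrt p$. By the choice of $T$, all but at most $\gamma^2p/4$ groups satisfy $|(L(b^T-\beta^\circ))_g|<\gamma/2$. Now use $b^T\in[0,B]^p$, the upper bounds on the $\psi_i$, and $\beta=(1+O_P(p^{-1/2}))\beta^\circ$. At $P=b^T$, with probability tending to one and for all $R$,
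$$F_1\le\gamma^4p/2,\qquad F_2\le s+\gamma^2p/2,\qquad F_3\le V_\varepsilon+\gamma^2p/2. \tag{13}$$

*Step 3: The decoder.* Let $q\ge2$ be even and at least the degrees of the $\psi_i$. For $|u|\le dB$, we have $|\psi_i(u+w)-\psi_i(u)|\le C(|w|+|w|^q)$. So there is $\varepsilon'>0$ such that $\|P-b^T\|_q\le\varepsilon'p^{1/q}$ changes each quantity in (13) by at most $\gamma^4p/4$. Choose the degrees by Lemma 2 for this $q$ and $\varepsilon'$.

Take $\Pi\in\mathcal L$ such that $\Pi*\mathcal N(0,t^2I)$ is within $1/p$ of the law of $\beta^\circ+tZ$ in total variation. Let $E$ be the set of vectors $\tilde\beta$ for which (5) fails. Then $\mathbb P(\beta^\circ+tZ\in E)=O(1/p)$. A Gaussian change of mean and the Cauchy–Schwarz inequality give
$$\mathbb P(\beta+tZ\in E\mid\beta^\circ)\le e^{\|\beta-\beta^\circ\|^2/(2t^2)}\,\mathbb P(\beta^\circ+tZ\in E\mid\beta^\circ)^{1/2}=o_P(1).$$
So (5) holds at the true input with probability tending to one.

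*Step 4: The widths.* For a vector $f$ of polynomials in $\mu$, let $K_\mu(f)=\sup\|\partial_Wf(\mu)\|$, over unit tensors $W$ of order at least one. Then $\|\nabla^kf_j(\mu)\|\le K_\mu(f)$ for $k\ge1$, and $K_\mu(Gf+c)\le\|G\|K_\mu(f)$.

Expand $\partial_W(f\odot h)$ as in (11). By the Cauchy–Schwarz inequality, each term in which both factors are differentiated has norm at most $K_\mu(f)K_\mu(h)$. The other two terms have norms at most $\|h(\mu)\|_\infty K_\mu(f)$ and $\|f(\mu)\|_\infty K_\mu(h)$.

Start from $K_\mu(x)\le1$ and use the second part of (5). Induction along (4) shows that $P_\Pi$, $\psi_1(P_\Pi)$, $\psi_2(LP_\Pi)$ and $\psi_3(LP_\Pi)$ have supremum norm and $K_\mu$ of order $O(p^{C\theta})$. The exponent $C$ depends only on the degrees. Any sum of $O(p)$ of their coordinates therefore has $|\cdot|_\mu=O(p^{1/2+C\theta})$.

For the residual $\rho=AP_\Pi-\nu$, the same expansion gives
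$$\big|\partial_W\|\rho\|^2\big|\le2\|\rho\|K_\mu(\rho)+O\big(\sqrt{n+1}\,K_\mu(\rho)^2\big)=O(p^{1/2+2C\theta}),$$
because $\|\rho\|\le\|P_\Pi\|+\|\beta\|$. With $\theta$ small, $|F_i|_\mu=O(p^{3/4})$ for $i=1,2,3$.

Since $\log(1/\delta')=O(\log^2p)$, the number $\lambda$ in Lemma 1 is polylogarithmic in $p$. Thus $U_i\le F_i+o(p)$. By (13) and Step 3, both tests pass for $\Pi$, and $U_3\le V_\varepsilon+\gamma^2p$. The claim follows from (12). ∎

To compare with an oracle, give each group a value $v_g\in[0,1]$ and define
$$\operatorname{Val}(R)=\frac1p\sum_{g\in R,\ g\text{ active}}v_g .$$
Selections may be restricted to any family that contains the empty selection. For example, disjoint groups with $v_g=1/|g|$ give the resolution-adjusted power of [7].

Fix $\alpha$ and a common law $\pi$ for the entries of $\beta^\circ$. Let $\Psi(\sigma)$ be the supremum of $\liminf_p\mathbb E\operatorname{Val}(R)$ over all sequences of randomized selectors with $\mathbb P(\mathrm{FDP}\le\alpha')\to1$ for some $\alpha'<\alpha$. These selectors may know $\pi$ and need no guarantee outside the prior. Let $\Psi_{\rm valid}(\sigma)$ be the same supremum over those that also have $\mathrm{FDR}\le\alpha$ for every $p$ and every $(\beta,\mu)$ in (1).

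**Corollary 1 (Oracle power).** *For stably identifiable designs, under Assumption W with a fixed common law $\pi$, we have $\Psi_{\rm valid}(\sigma)=\Psi(\sigma)$ for all but countably many $\sigma$.*

*Proof.* A selector can add noise, so $\Psi$ is nonincreasing and has at most countably many discontinuities. Let $\sigma$ be a continuity point.

Fix $a>0$. As base selector, take any sequence allowed in $\Psi(\sigma\sqrt{1+a^2})$, with level $\alpha'$. This is the noise level of $y_1$. Put $\delta=(\alpha-\alpha')/2$. We have
$$V_\varepsilon-V\le d\,\#\{j:0<\beta_j<\varepsilon\}\le dp\,\pi((0,2\varepsilon))+o_P(p).$$
So for any $\varepsilon_1>0$, Theorem 2 gives $\widehat V\le\alpha'|R|+\varepsilon_1p$ with probability tending to one.

On this event, $R$ is accepted if $|R|\ge\varepsilon_1p/\delta$. Otherwise its value is below $\varepsilon_1/\delta$. The final selection is $R$ or empty, and it is valid by Theorem 1. Letting $\varepsilon_1\to0$ shows $\Psi_{\rm valid}(\sigma)\ge\Psi(\sigma\sqrt{1+a^2})$. Now let $a\to0$. The reverse inequality holds by definition. ∎

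### F. Stable Identifiability Is Necessary

**Theorem 3 (Converse).** *Suppose that $\mathcal G$ contains all single stocks and that the designs are not stably identifiable. Then there are a constant $B'$ and, along a subsequence,*

- *tolerances $\zeta\to0$,*
- *portfolios $\beta\in\mathcal S\cap[0,B']^p$ with at most $s$ active groups, and*
- *fixed selections $R$ with $|R|\ge p/(2B')$ and $V_{1/2}=0$,*

*such that every bound with coverage $1-\delta$ throughout (1) satisfies $\mathbb P(\widehat V\ge|R|)\ge1-\delta$ at $\mu=X\beta$.*

*Proof.* Along a subsequence, there are pairs $b,b'$ as in the definition of $\Gamma$ for which $h=b'-b$ satisfies $\|Ah\|=o(\sqrt p)$ and $\|Lh\|_1\ge cp$, with $c>0$ fixed. Thus $\|h\|_1\ge cp/d$. The last row of $A$ gives $\mathbf 1^\top h=o(p)$.

Let $h_+$ and $h_-$ be the positive and negative parts of $h$. The numbers $\kappa_\pm=p/\|h_\pm\|_1$ are bounded, and $\kappa_+-\kappa_-\to0$. Put $\beta=\kappa_-h_-$ and $\beta'=\kappa_+h_+$. Both lie in $\mathcal S$, and their supports are disjoint.

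Since $h_-\le b$, the vector $\beta$ has at most $s$ active groups and entries bounded by some $B'$. Moreover,
$$\|A(\beta'-\beta)\|\le\kappa_+\|Ah\|+|\kappa_+-\kappa_-|B\sqrt p=o(\sqrt p).$$
So, for suitable $\zeta\to0$, the mean $\mu=X\beta$ also satisfies (1) with weights $\beta'$.

Let $R$ consist of the single stocks with $\beta_j\ge1/2$. Then $|R|\ge p/(2B')$, and all of $R$ is null under $\beta'$. Coverage at $(\beta',\mu)$ gives the claim. ∎

A point mass is a known product law, and Definition 1 does not depend on $B$. Theorems 2 and 3 therefore give an equivalence when single stocks are among the groups. Sharp valid bounds exist for all $B$, all vanishing tolerances and all weight laws in Assumption W, along every subsequence, if and only if the designs are stably identifiable.

## IV. Tracking with Correlated Stock Returns

The following result allows any number of market factors and any pattern of overlapping correlation. It requires only that no combination of stocks be nearly riskless.

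**Proposition 1.** *Let the rows of $X$ be independent $\mathcal N(0,\Sigma/n)$, with $\Sigma_{jj}\le1$ and $\Sigma\succeq\kappa^2I$ for a fixed $\kappa>0$. Suppose that every stock is in some group, that $k=ds\le p$, and that $k/p$ is bounded away from zero. There is an absolute constant $C$ such that, if*
$$n\ge C\kappa^{-2}k\log(ep/k),$$
*then the designs are almost surely stably identifiable.*

*Proof.* Let $\mathcal C=\{h:\|h\|_1\le3\sqrt k\|h\|\}$. Let $w\sim\mathcal N(0,\Sigma)$, and let $w_{(k)}$ consist of its $k$ largest entries in absolute value. Every $h\in\mathcal C$ satisfies $\langle w,h\rangle\le4\|w_{(k)}\|\|h\|$. Since $\mathbb Ee^{w_j^2/4}\le\sqrt2$, Jensen's inequality gives
$$\mathbb E\|w_{(k)}\|^2\le4k\log(\sqrt2p/k).$$
Hence the unit vectors in $\Sigma^{1/2}\mathcal C$ have Gaussian width at most $8\kappa^{-1}\sqrt{k\log(ep/k)}$.

Gordon's theorem [27] applies to a standard Gaussian matrix with $n$ rows and a set of unit vectors of width $\omega$. It states that all their images have norm at least $\sqrt{n-1}-\omega-u$, with probability at least $1-e^{-u^2/2}$. Thus, with probability at least $1-e^{-cn}$,
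$$\|Xh\|\ge\kappa\|h\|/2\qquad\text{for all }h\in\mathcal C. \tag{14}$$
By the Borel–Cantelli lemma, (14) holds almost surely for all large $p$.

Now let $h=b'-b$ be as in the definition of $\Gamma(\tau,\eta)$. It has at most $k$ negative entries, so
$$\|h\|_1=2\|h_-\|_1+\mathbf 1^\top h\le2\sqrt k\|h\|+\sqrt2\,\eta p .$$
Put $h'=(I+X^\top X)^{-1}h$. The singular value decomposition gives
$$\|h-h'\|^2+\|Xh'\|^2=\|QXh\|^2\le2\eta^2p .$$
Therefore $\|h'\|_1\le2\sqrt k\|h'\|+6\eta p$.

Either $\|h'\|\le6\eta p/\sqrt k$, or $h'\in\mathcal C$ and (14) gives $\|h'\|\le3\eta\sqrt p/\kappa$. In both cases $\|h\|\le C'\eta\sqrt p$, where $C'$ depends only on $\kappa$ and the lower bound on $k/p$. Hence $\Gamma(\tau,\eta)\le(dC'\eta/\tau)^2p$. ∎

If $k/p$ is a small enough constant, the proposition applies with $n<p$. Theorem 2 and Corollary 1 then hold conditionally on $X$, for weights independent of $X$. The covariance $\Sigma$ is never estimated.

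## V. Conclusion

In the long-only Gaussian model with known noise level and bounded groups, the false discoveries of any selector run on slightly perturbed data can be bounded in finite samples for every design. For independent, bounded, sparse weights, the bound is asymptotically sharp on every stably identifiable design. For i.i.d. weights and all but countably many noise levels, a guarantee for every portfolio then costs no asymptotic power, even when the selector chooses among overlapping groups.

The power results are informative only when the number of discoveries is proportional to $p$. The polynomial degrees are very large, and we give no efficient way to compute $\Gamma$, although any upper bound on it preserves validity. Unknown or non-Gaussian noise and a practical implementation are not addressed.

## References

[1] J. Machkour, D. P. Palomar, and M. Muma, "FDR-controlled portfolio optimization for sparse financial index tracking," arXiv:2401.15139, 2024.

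[2] Y. Benjamini and Y. Hochberg, "Controlling the false discovery rate: A practical and powerful approach to multiple testing," *J. R. Stat. Soc. B*, 1995.

[3] R. F. Barber and E. J. Candès, "Controlling the false discovery rate via knockoffs," *Ann. Statist.*, 2015.

[4] E. J. Candès, Y. Fan, L. Janson, and J. Lv, "Panning for gold: 'Model-X' knockoffs for high dimensional controlled variable selection," *J. R. Stat. Soc. B*, 2018.

[5] P. Gablenz and C. Sabatti, "Catch me if you can: Signal localization with knockoff e-values," *J. R. Stat. Soc. B*, 2025.

[6] T. Ahn, L. Lin, and S. Mei, "Near-optimal multiple testing in Bayesian linear models with finite-sample FDR control," arXiv:2211.02778, 2022.

[7] A. Spector and L. Janson, "Controlled discovery and localization of signals via Bayesian linear programming," *J. Amer. Statist. Assoc.*, 2025.

[8] A. Javanmard and H. Javadi, "False discovery rate control via debiased lasso," *Electron. J. Stat.*, 2019.

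[9] J. Machkour, M. Muma, and D. P. Palomar, "High-dimensional false discovery rate control for dependent variables," arXiv:2401.15796, 2024.

[10] T. Koka and M. Muma, "Scalable variable selection under predictor dependence with adaptive virtual dummies," arXiv:2609.31257, 2026.

[11] N. Meinshausen, "Group bound: Confidence intervals for groups of variables in sparse high dimensional regression without assumptions on the design," *J. R. Stat. Soc. B*, 2015.

[12] S. Organ, T. Kenney, and H. Gu, "Hypergraph variable selection with false discovery rate control," arXiv:2606.20514, 2026.

[13] D. G. Rasines and G. A. Young, "Splitting strategies for post-selection inference," *Biometrika*, 2023.

[14] J. Leiner, B. Duan, L. Wasserman, and A. Ramdas, "Data fission: Splitting a single data point," *J. Amer. Statist. Assoc.*, 2025.

[15] O. Lepski, A. Nemirovski, and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probab. Theory Relat. Fields*, 1999.

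[16] T. T. Cai and M. G. Low, "Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional," *Ann. Statist.*, 2011.

[17] M. Bayati, M. Lelarge, and A. Montanari, "Universality in polytope phase transitions and message passing algorithms," *Ann. Appl. Probab.*, 2015.

[18] M. Ivkov and T. Schramm, "Semidefinite programs simulate approximate message passing robustly," arXiv:2311.09017, 2023.

[19] R. Adamczak and P. Wolff, "Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order," *Probab. Theory Relat. Fields*, 2015.

[20] D. Ćevid, P. Bühlmann, and N. Meinshausen, "Spectral deconfounding via perturbed sparse linear models," *J. Mach. Learn. Res.*, 2020.

[21] D. L. Donoho and J. Tanner, "Sparse nonnegative solution of underdetermined linear equations by linear programming," *Proc. Natl. Acad. Sci. USA*, 2005.

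[22] S. Janson, *Gaussian Hilbert Spaces*. Cambridge Univ. Press, 1997.

[23] S. Ghosal and A. W. van der Vaart, "Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities," *Ann. Statist.*, 2001.

[24] D. Mikulincer and Y. Shenfeld, "On the Lipschitz properties of transportation along heat flows," in *Geometric Aspects of Functional Analysis*, 2023.

[25] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," in *Probability and Analysis*, 1986.

[26] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM J. Imaging Sci.*, 2009.

[27] Y. Gordon, "On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$," in *Geometric Aspects of Functional Analysis*, 1988.
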